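\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\def\x{{\bf x}}\def\y{{\bf y}}\def\z{{\bf z}}\def\w{{\bf w}}
\def\g{{\bf g}}\def\h{{\bf h}}\def\e{{\bf e}}\def\f{{\bf f}}\def\vv{{\bf v}}
\def\cP{{\mathcal P}}\def\cV{{\mathcal V}}\def\cH{{\mathcal H}}
\def\cD{{\mathcal D}}\def\cL{{\mathcal L}}
\def\OPT{{\rm OPT}}\def\Cov{{\rm Cov}}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Reaching $\ell_1$-optimization sectional thresholds in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\vspace{.1in}

We consider under-determined linear systems with i.i.d.\ Gaussian matrices and proportional dimensions. The \emph{sectional} threshold is the sparsity up to which $\ell_1$-minimization recovers every vector with a prescribed support. Between this threshold and the \emph{weak} one, a typical sign pattern is recovered, and finding one that is not is a non-convex search among exponentially many candidates. We prove that this search has no computational gap. For every fixed sparsity ratio above the exact sectional threshold, a randomized algorithm with $O(n^3)$ arithmetic operations finds, with probability tending to one, a vector on the given support that $\ell_1$-minimization does not recover. The same method approximates the null-space constant of the support to any fixed accuracy. The exact threshold is characterized both by a stochastic control problem and by a Parisi-type formula, and we compute its leading behavior for nearly square systems. No ``no overlap gap'' hypothesis is assumed. Its place is taken by a convexity theorem for the Parisi equation, which holds for both the convex and the concave part of the objective.

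\vspace{.15in}\noindent{\bf Index Terms: Linear systems of equations; $\ell_1$-optimization; null-space property; spin glasses.}

\section{Introduction}

Let $A$ be an $m\times n$ matrix with $m<n$, and suppose that the system
\begin{equation}A\x=\y\end{equation}
has a $k$-sparse solution. The standard way to look for that solution is to solve
\begin{equation}\min\ \|\x\|_1\quad\mbox{subject to}\quad A\x=\y.\label{eq:l1}\end{equation}
Throughout, $A$ has i.i.d.\ standard normal entries and we work in the \emph{linear} regime: $m/n\to\alpha$ and $k/n\to\beta$, with $\alpha,\beta\in(0,1)$ fixed. An event has \emph{overwhelming} probability if its complement has probability exponentially small in $n$.

That (\ref{eq:l1}) succeeds for small $\beta$ goes back to Cand\`es, Romberg and Tao \cite{CRT} and Donoho \cite{Don}. How large $\beta$ can be depends on what is demanded. The \emph{weak} threshold concerns one support and one sign pattern, the \emph{sectional} threshold $\beta_{sec}(\alpha)$ concerns one support and all sign patterns, and the \emph{strong} threshold concerns all supports. The weak threshold is known explicitly \cite{Don,Sto09}. Lower bounds on $\beta_{sec}$ were given in \cite{Don,Sto09,StoLift}. Our starting point is the following upper bound of Stojnic, which we recall for comparison only.

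\begin{theorem}[Sectional threshold -- upper bound \cite{Sto13}]
Let $\xi_{SK}\approx0.7632$ be the ground state energy of the Sherrington--Kirkpatrick (SK) model, and let $\hat\alpha$ solve
\[
\frac{(1-\beta)e^{-\vartheta^2}}{\sqrt\pi\,\vartheta}=\hat\alpha-\beta+\beta\Big(1+\xi_{SK}\sqrt{\tfrac{\beta}{1-\hat\alpha}}\Big)^2,\qquad \vartheta={\rm erfinv}\Big(\frac{1-\hat\alpha}{1-\beta}\Big).
\]
For $\alpha<\hat\alpha$, with overwhelming probability (\ref{eq:l1}) misses some vector on a prescribed support of size $k$.
\end{theorem}

To locate the truth between the bounds, \cite{Sto13} searches for a bad sign pattern by bit flipping. It observes that the experiment is inconclusive, because the loss incurred by the search is unknown. This raises a question that a formula for $\beta_{sec}$ would not answer: \emph{can any efficient search reach the sectional threshold?} If not, there would be a range of sparsities in which $\ell_1$-optimization has bad inputs on the given support, but no efficient adversary who sees $A$ can produce one.

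We show that there is no such range. For every fixed $\beta>\beta_{sec}(\alpha)$, a bad input is found in polynomial time with probability tending to one (Theorem \ref{thm:main}). More generally, a signed combination of block $\ell_1$ norms with at least one positive weight can be maximized over the null space, in a Gaussian normalization, to any fixed accuracy (Theorem \ref{thm:opt}). Running times count real arithmetic operations, square roots and Gaussian samples. The algorithm and its constants depend on the fixed parameters.

The closest earlier work is in spin glass theory. Incremental algorithms were introduced by Subag \cite{Sub} and Montanari \cite{Mon}; see also \cite{EMS}. They were developed for perceptron models by El Alaoui and Sellke \cite{ES}, Montanari and Zhou \cite{MZ}, and Huang, Sellke and Sun \cite{HSS}. Our control problem is the several-block version of the one in \cite{MZ}. In this line of work, the algorithm is shown to reach the true optimum under a \emph{no overlap gap} hypothesis. Parisi-type formulas for spherical perceptrons with one bounded potential were proved in \cite{OAI,Xie}. In view of these, a formula for $\beta_{sec}$ is to be expected, and we do not regard it as the main point.

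For the SK model, the absence of a gap was proved by Lopatto \cite{Lop} and carried to zero temperature by Chen \cite{Chen}. We use Lopatto's shape inequalities and covariance identity. His conclusion is that a certain function of the overlap first decreases and then increases. That property is not preserved under addition, and our problem adds three contributions: a convex one from the support, a concave one from its complement, and one from the sphere. Our main new ingredient, Theorem \ref{thm:convex}, is that after one common change of variables the first two become convex functions and the third becomes constant.

Section \ref{sec:char} introduces two variational problems and bounds the random optimum by one of them. Section \ref{sec:gap} shows that the other is at least as large. Section \ref{sec:alg} attains the latter by an algorithm and collects the results, and Section \ref{sec:disc} discusses them. The letter $K$ denotes constants that may change from line to line.

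\section{Characterizing $\beta_{sec}$}\label{sec:char}

\subsection{Deterministic part}

Let $S$ be the prescribed support. We use the familiar null-space criterion (see \cite[Theorem 2]{Sto13}). If $\|\w_S\|_1<\|\w_{S^c}\|_1$ for all nonzero $\w\in\ker A$, then (\ref{eq:l1}) recovers every vector supported on $S$. If instead some $\w\in\ker A$ has $\|\w_S\|_1>\|\w_{S^c}\|_1$, then $\x=-\w_S$, extended by zeros, satisfies
\begin{equation}A(\x+\w)=A\x,\qquad\|\x+\w\|_1<\|\x\|_1,\label{eq:witness}\end{equation}
and is not recovered.

We treat a slightly more general objective. Split $\{1,\dots,n\}$ into a fixed number of deterministic blocks $S_j$ with $|S_j|/n\to\pi_j>0$. Fix real weights $\omega_j\ne0$ with $\omega_1>0$, and put
\[\cH(\w)=\sum_j\omega_j\|\w_{S_j}\|_1,\qquad d=n-m,\qquad\delta=1-\alpha.\]
The sectional problem is the case $\pi=(\beta,1-\beta)$, $\omega=(1,-1)$.

Let $B$ be a standard Brownian motion. A \emph{control} is a family of processes $\sigma_j$, progressively measurable for its filtration, with $\sum_j\pi_jE\sigma_j(t)^2=\delta$ for almost every $t\in[0,1]$. The first variational quantity is
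\begin{equation}\cV=\sup_\sigma\sum_j\pi_j\omega_j\,E\Big|\int_0^1(1+\sigma_j(t))\,dB_t\Big|.\label{eq:V}\end{equation}

For the second, let $\ell>0$ and let $\gamma:[0,1)\to[0,\infty)$ be bounded, nondecreasing and right-continuous. Put
\[\lambda(t)=\ell+\int_t^1\gamma,\qquad s(t)=\int_0^t\lambda^{-2}.\]
Let $u_j$ solve the Parisi equation
\begin{equation}u_t+\tfrac12u_{xx}+\tfrac12\gamma u_x^2=0,\qquad u(1,x)=\max_y\Big(\omega|y|-\frac{(y-x)^2}{2\ell}\Big),\label{eq:pde}\end{equation}
with $\omega=\omega_j$, and define
\begin{equation}\cP(\gamma,\ell)=\sum_j\pi_ju_j(0,0)+\frac\delta2\int_0^1\frac{dt}{\lambda(t)}.\label{eq:P}\end{equation}
The terminal datum equals $-x^2/(2\ell)$ if $\omega<0$ and $|x|\le|\omega|\ell$, and $\omega|x|+\omega^2\ell/2$ otherwise. For $x\ne0$ the maximum is attained at $y=x+\ell u_x(1,x)$, and $\partial_\ell u(1,x)=\frac12u_x(1,x)^2$.

We use the standard regularity theory of this equation for bounded $\gamma$ and Lipschitz data, which follows from Duhamel's formula (cf.\ \cite{JT,EMS}). The derivative $|u_x|$ is at most the Lipschitz constant of the datum. All higher $x$-derivatives are continuous on $[0,1-\eta]\times\mathbb R$, with bounds depending only on that constant, $\eta$, $\sup\gamma$ and the order. Along the diffusion
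\begin{equation}dX_t=\gamma u_x(t,X_t)dt+dB_t,\quad X_0=0,\qquad\mbox{one has}\qquad du_x(t,X_t)=u_{xx}(t,X_t)dB_t.\label{eq:sde}\end{equation}
The function $u(t,\cdot)$ is even, and is convex or concave according to the sign of $\omega$ (see (\ref{eq:FK}) below). Since $X_1\ne0$ almost surely, the martingale in (\ref{eq:sde}) converges to $u_x(1,X_1)$. With $X^j$ the diffusion of $u_j$, set
\[f_j(t)=E\,u_{j,xx}(t,X^j_t)^2,\qquad\Gamma(t)=\sum_j\pi_jE\,u_{j,x}(t,X_t^j)^2=\int_0^t\sum_j\pi_jf_j,\qquad D=\Gamma-\delta s.\]

The difference $v=\tilde u-u$ of two solutions satisfies
\[v_t+\tfrac12v_{xx}+\tfrac12\gamma(u_x+\tilde u_x)v_x+\tfrac12(\tilde\gamma-\gamma)\tilde u_x^2=0.\]
By the Feynman--Kac formula, $u$ depends continuously, in the uniform norm, on the datum and on $\gamma\in L^1$. By interpolation, so do its derivatives at times $t<1$, and hence so does $f_j(t)$, as long as $\gamma$ and the Lipschitz constants stay bounded. The same formula shows that the derivative of $u(0,0)$ in a direction $\dot\gamma$ is $\frac12\int\dot\gamma\,Eu_x(t,X_t)^2dt$. Varying $\ell$ as well,
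\begin{equation}\dot\cP=\tfrac12\int_0^1\dot\gamma(t)D(t)\,dt+\tfrac12\dot\ell\,D(1).\label{eq:var}\end{equation}

\subsection{Probabilistic part}\label{sec:prob}

Take an orthonormal basis of $\ker A$, written as an $n\times d$ matrix. Multiply it on the right by an independent Haar orthogonal matrix, and then by the triangular QR factor of an independent $n\times d$ Gaussian matrix. This takes $O(n^3)$ operations. Since $\ker A$ is uniformly distributed, the result $G$ has i.i.d.\ standard normal entries, and its range is $\ker A$. We study
\[\OPT_n=\frac1n\max_{\|\z\|_2=1}\cH(G\z).\]
This is a $K/\sqrt n$-Lipschitz function of $G$, so with overwhelming probability it is within any fixed distance of its mean.

We need an upper bound for several unbounded potentials, so we give a proof. The idea of optimizing over an auxiliary cascade field is due to Mourrat \cite{Mou}; a version of it is used for a perceptron in \cite{Xie}.

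Fix $\theta\ge1$. Let $\g_i$ be the rows of $G$, and put $U_i(x)=\theta\omega_j|x|$ for $i\in S_j$. For a distribution function $\zeta$ on $[0,1]$, let $\Phi_i(\zeta)$ be the value at $(0,0)$ of the solution of the Parisi equation with coefficient $\zeta$ and datum $U_i$. Since $Eu_x(t,X_t)^2$ is nonnegative and nondecreasing in $t$, the derivative formula above gives
\begin{equation}\int_t^1\tilde\zeta\le\int_t^1\zeta\ \mbox{ for all }t\quad\Longrightarrow\quad\Phi_i(\tilde\zeta)\le\Phi_i(\zeta).\label{eq:mono}\end{equation}
Now fix $0=q_0<\dots<q_r<q_{r+1}=1$ and $0<\zeta_1<\dots<\zeta_{r+1}=1$. Let $\zeta=\zeta_l$ on $[q_{l-1},q_l)$, and put
\[\lambda_l=\int_{q_{l-1}}^1\zeta,\qquad\kappa_l=\zeta_lq_{l-1}+\lambda_l,\qquad 2\mathcal S=\log\lambda_{r+1}+\sum_{l\le r}\frac1{\zeta_l}\log\frac{\lambda_l}{\lambda_{l+1}}.\]
With $d\z$ the uniform probability measure on the sphere, we will show that
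\begin{equation}E\log\int e^{\theta\cH(G\z)}d\z\le\sum_i\Phi_i(\zeta)+d\,\mathcal S+o(n).\label{eq:free}\end{equation}

Two standard tools are needed \cite[Chapters 1--4]{Pan}, \cite{Mou}.
\begin{enumerate}
\item[(a)] Let $(v_\iota)_{\iota\in\mathbb N^r}$ be the Ruelle cascade with parameters $\zeta_1,\dots,\zeta_r$, and let $\Xi_\iota$ be a fixed, exponentially integrable function of i.i.d.\ marks along the path to the leaf $\iota$. Then $E\log\sum v_\iota e^{\Xi_\iota}$ is obtained by applying $\zeta_l^{-1}\log E_le^{\zeta_l(\cdot)}$ for $l=r,\dots,1$, where $E_l$ averages the mark at level $l$. The variance of the logarithm is bounded in terms of the $\zeta_l$. For two leaves sampled from the tilted weights, the event $\mathcal A_l$ that they agree through level $l$ has averaged probability $1-\zeta_l$.
\item[(b)] Consider random measures $\av\cdot$ on unit spheres whose overlap arrays converge in law to an array satisfying the Ghirlanda--Guerra identities. The limiting overlap is nonnegative. If $\tilde\zeta$ is its distribution function and $\g$ is an independent standard Gaussian vector, then $E\log\av{e^{U_i(\g\cdot\z)}}\to\Phi_i(\tilde\zeta)$. (This is the cavity computation based on ultrametricity. It is written in \cite{Pan} for $\log\cosh$, and uses only continuity and linear growth of the potential.)
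\end{enumerate}

Attach independent standard Gaussian vectors $\h_{\iota|l}\in\mathbb R^d$ to the vertices of the cascade. Let $Y_p(\z)$, $p\ge1$, be independent centered Gaussian fields with covariances $4^{-p}d^{4/5}(\z\cdot\z')^p$. For $c\in[0,\infty)^r$, $y\in[0,3]^{\mathbb N}$ and a fixed $\eta\in(0,1)$, define
\begin{align*}
F_i(c,y)&=E\log\sum_\iota v_\iota\int\exp\Big(\sum_{i'\le i}U_{i'}(\g_{i'}\cdot\z)+\sqrt d\sum_{l\le r}c_l\h_{\iota|l}\cdot\z+\sum_py_pY_p(\z)\Big)d\z,\\
T_i(y)&=\max_{c\in[\eta,\infty)^r}\Big(F_i(c,y)-\frac d2\sum_{l\le r}\kappa_lc_l^2\Big).
\end{align*}
Using $\h\cdot\z\le\|\h\|_2$ in (a) gives $F_i\le Kn+d\sum(c_l+\zeta_lc_l^2/2)$. Also $F_i\ge-Kn$ and $\kappa_l>\zeta_l$ for $l\le r$. Hence all maximizers lie in a fixed compact set.

\emph{The initial value.} Put $\chi(b)=b-1-\log b$. The spherical integral below increases with the radius. Comparing it with the $N(0,I/b)$ integral therefore gives, locally uniformly in $b\ge1$,
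\[\int e^{\sqrt d\,\h\cdot\z}d\z\le\frac{e^{\|\h\|_2^2/(2b)}}{P(\|\g\|_2^2\ge bd)}\le\exp\Big(\frac{\|\h\|_2^2}{2b}+\frac d2\chi(b)+o(d)\Big).\]
Choose $b_1=1/\lambda_1$, $b_{l+1}=b_l+\zeta_lc_l^2$ and $b=b_{r+1}$. By (a), up to $o(1)$ the quantity $\frac2dF_0(c,0)-\sum\kappa_lc_l^2$ is at most
\[\chi(b)+\sum_{l\le r}\frac1{\zeta_l}\Big(\log\frac{b_{l+1}}{b_l}-\kappa_l(b_{l+1}-b_l)\Big)=2\mathcal S-\sum_{l\le r}\Big(\frac1{\zeta_l}-\frac1{\zeta_{l+1}}\Big)\chi(b_{l+1}\lambda_{l+1})\le2\mathcal S.\]
The equality is summation by parts, using also $\kappa_l=\zeta_lq_l+\lambda_{l+1}$. The fields $Y_p$ change $F_0$ by $O(d^{4/5})$, so $T_0\le d\,\mathcal S+o(d)$.

\emph{Adding a row.} Let $c=c(y)$ be a measurable maximizer for $T_{i+1}(y)$. Let $\av\cdot$ be the Gibbs average of $F_i(c,y)$, and let $R=\z\cdot\z'$ be the overlap of two samples. Then
\begin{equation}T_{i+1}(y)-T_i(y)\le E\log\av{e^{U_{i+1}(\g_{i+1}\cdot\z)}}.\label{eq:row}\end{equation}
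Jensen's inequality gives $|F_{i+1}-F_i|\le K$, so $c$ is within $2K$ of optimal for $T_i(y)$. The function $F_i$ is convex in $c_l$, with derivative $dc_l(1-E\av{R1_{\mathcal A_l}})$. Increasing $c_l$ by $d^{-1/2}$ therefore shows that $E\av{R1_{\mathcal A_l}}\ge1-\kappa_l-K/(\eta\sqrt d)$. For $t\in[q_{l-1},q_l]$ and $l\le r$, it follows that
\begin{equation}E\av{(R-t)_+}\ge1-\kappa_l-t(1-\zeta_l)-o(1)=1-t-\int_t^1\zeta-o(1).\label{eq:tail}\end{equation}
For $t\ge q_r$ the resulting inequality is trivial.

Next let the $y_p$ be independent and uniform on $[1,2]$. The logarithm in the definition of $F_i$ has variance $O(d)$, by (a) and Gaussian concentration in the rows and the $Y_p$. Put $\bar Y=Y_p-E\av{Y_p}$ and $\psi_\pm=\log\av{e^{\pm\epsilon\bar Y}}$, with $0<\epsilon<1$. Then $\epsilon\av{|\bar Y|}\le\log2+\max\psi_\pm$, and $E\psi_\pm\ge0$. The sum $E\psi_++E\psi_-$ is a second difference of $F_i$ in $y_p$. By near-optimality of $c$,
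\[\epsilon E\av{|\bar Y|}\le T_i(y_p+\epsilon)+T_i(y_p-\epsilon)-2T_i(y_p)+K\sqrt d,\]
where the other coordinates of $y$ are fixed. Since $T_i$ is $Kd^{4/5}$-Lipschitz in $y_p$, this second difference has $y_p$-average at most $K\epsilon^2d^{4/5}$. Taking $\epsilon=d^{-3/20}$, we get $d^{-4/5}E\av{|\bar Y|}\to0$ in $y$-mean, for each $p$ and uniformly in $i$.

Along any sequence of pairs $(i,y)$ on which these errors vanish, Gaussian integration by parts gives the Ghirlanda--Guerra identities for every limiting overlap array. By (\ref{eq:tail}), its distribution function satisfies the hypothesis of (\ref{eq:mono}). By (b), the right side of (\ref{eq:row}) is then at most $\Phi_{i+1}(\zeta)+o(1)$. That side is always bounded, so the same estimate holds for its $y$-average, uniformly in $i$.

Sum over $i$ and note that $T_n\ge F_n(0,0)-Kd\eta^2$ by Jensen's inequality. Letting $\eta\to0$ proves (\ref{eq:free}).

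\begin{theorem}[Upper bound on the optimum]\label{thm:upper}
$\limsup_nE\,\OPT_n\le\inf_{\gamma,\ell}\cP(\gamma,\ell)$.
\end{theorem}
\begin{proof}
By continuity we may take $\gamma$ to be a positive step function. For large $\theta$, apply (\ref{eq:free}) with $q_r=1-\ell/\theta$ and $\zeta=\gamma/\theta$ on $[0,q_r)$. By Laplace's method, $\theta^{-1}\log E\exp(\theta\omega|x+B_{\ell/\theta}|)$ converges uniformly to the datum in (\ref{eq:pde}). Thus $\Phi_i(\zeta)/\theta\to u_j(0,0)$ for $i\in S_j$, while $2\mathcal S/\theta\to\int_0^1 1/\lambda$.

The map $\z\mapsto\cH(G\z)$ is $K\sqrt n\|G\|$-Lipschitz, and a cap of radius $1/\theta$ has measure at least $(3\theta)^{-d}$. So $E\,\OPT_n$ exceeds the left side of (\ref{eq:free}), divided by $\theta n$, by at most $K\theta^{-1}\log(3\theta)$. Let $n\to\infty$ and then $\theta\to\infty$.
\end{proof}

\section{Closing the gap}\label{sec:gap}

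We now prove that $\cV\ge\inf\cP$. The main step is to show that $\lambda^2f_j$ is a convex function of $s$ wherever $\gamma$ is constant. Until Section \ref{sec:control} we consider one block and drop the index $j$. On an interval where $\gamma$ is constant,
\begin{equation}\frac{d^2}{ds^2}(\lambda^2f)=\lambda^6\big(f_{tt}-6\mu f_t+6\mu^2f\big),\qquad\mu=\gamma/\lambda\ge0.\label{eq:goal}\end{equation}

\subsection{Shape of the solution}

For now let $\gamma$ be a step function, and smooth the datum as follows. If $\omega>0$, replace $\omega|x|$ by $\theta^{-1}\log\cosh(\theta\omega x)$ with $\theta>\sup\gamma$. If $\omega<0$, convolve the datum with a centered Gaussian density. All $x$-derivatives of $u$ of positive order are then bounded. Primes denote $x$-derivatives. Let $\rho$ be the density of $X_t$, and put
\[C=u'',\qquad a=-C'/C,\qquad b=\gamma u',\qquad c=\gamma C,\qquad p=-\rho'/\rho,\qquad W=p+b.\]
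The functions $a,b,p,W$ are odd, $b'=c$, and $c'=-ac$.

We first record growth bounds. For the diffusion started at $(t,x)$,
\begin{equation}C(t,x)=E\Big[C(1,X_1)\exp\int_t^1c(t',X_{t'})\,dt'\Big].\label{eq:FK}\end{equation}
So $C$ has the strict sign of $\omega$. The bound $|\partial_x^iC|\le K_i(1+|x|)^i|C|$ holds at $t=1$, and it extends to all $t$. Indeed, the flow has bounded $x$-derivatives, so (\ref{eq:FK}) gives $|\partial_x^iC|\le KE[(1+|X_1|)^i|C(1,X_1)|]$. The two factors are negatively correlated, because $|C(1,x)|$ decreases in $|x|$. In particular $|a|\le K(1+|x|)$ and $|a'|\le K(1+x^2)$.

If $\gamma$ jumps by $\Delta_i$ at times $t_i>0$, Girsanov's formula gives
\begin{equation}\rho e^{-\gamma u}={\rm const}\cdot t^{-1/2}e^{-x^2/(2t)}\,E\exp\Big(-\sum_{t_i\le t}\Delta_i\,u\big(t_i,\tfrac{t_i}tx+B_{t_i}-\tfrac{t_i}tB_t\big)\Big).\label{eq:bridge}\end{equation}
The left side has logarithmic derivative $-W$ and solves the heat equation between jumps. Hence $W-x/t$ is bounded together with its derivatives, and it vanishes before the first jump. Between jumps $W_t=\frac12W''-WW'$, and at $t_i$ the function $W$ increases by $\Delta_iu'$.

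We use the following maximum principle, on the line or the half-line. Suppose that $v$ has polynomial growth and satisfies $v_\tau\ge\frac12v''+p_1v'+p_0v$, where $xp_1$ and $p_0$ are at most $K(1+x^2)$. If $v\ge0$ on the parabolic boundary, then $v\ge0$. To see this, add a small multiple of $\exp(e^{K'\tau}(1+x^2))$, which for large $K'$ is a strict supersolution on $0\le\tau\le1/K'$, and iterate.

Part 1 of the next lemma is due to Lopatto \cite{Lop}. We include its short proof.

\begin{lemma}\label{lem:shape}
For $0<t<1$ and $x\ge0$ we have $a\ge0$, and:
\begin{enumerate}
\item If $\omega>0$, then $J:=a'-2c$ satisfies $J\ge0$ and $J'\le\frac12aJ$. Also $W'\ge0$ and $W''\le0$.
\item If $\omega<0$, then $C\ge-1/\lambda$, $xa'\ge a$, $p\ge x/t$ and $p'\le1/t-c$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\tau=1-t$ and $\cL=\partial_\tau-\frac12\partial_x^2-(b-a)\partial_x$. Between jumps, $C_\tau=\frac12C''+bC'+cC$, and so
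\[\cL a=2ca,\qquad\cL a'=(3c-a')a'-2ca^2.\]
The first equation and the maximum principle give $a\ge0$.

1. Differentiation gives
\[\cL J=-(c+J)J,\qquad\big(\cL+c+\tfrac52J\big)\big(\tfrac12aJ-J'\big)=\tfrac34aJ^2.\]
At $t=1$ we have $J=2(\theta-\gamma)C$, and crossing a jump backward adds $2\Delta_iC$ to $J$. Since $C>0$ and $\frac12aC-C'=\frac32aC\ge0$, both inequalities for $J$ propagate (the first on the whole line).

Next, $v=W''$ solves $v_t=\frac12v''-Wv'-3W'v$ and vanishes at $x=0$. It starts at zero and jumps by $\Delta_iC'\le0$. So $W''\le0$. As $W-x/t$ is bounded, this forces $W'\ge1/t$.

2. The function $v=C+1/\lambda$ is nonnegative at $t=1$ and solves $v_\tau=\frac12v''+bv'+(c-\mu)v$. So $v\ge0$.

The function $v=xa'-a$ is continuous across jumps, vanishes at $x=0$, and satisfies
\[\cL v+v'/x-(3c-a'-b/x)v=(c-b/x)a-2xca^2.\]
The right side is nonnegative, since $c=b'$ is nonpositive and nondecreasing on the half-line. At $t=1$, after rescaling $x$, $|C|$ is proportional to $P(|x+B_1|\le l)$ for some $l>0$. Thus
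\[\frac xa=1+\int_0^l y\,e^{(l^2-y^2)/2}\,\frac{\sinh xy}{\sinh xl}\,dy.\]
This decreases in $x$, so $v\ge0$ at $t=1$, and hence at all times.

The function $v=p-x/t$ is continuous across jumps, equals $-b\ge0$ before the first one, and solves
\[v_t=\tfrac12v''-Wv'-(1/t+c)v+\big(c'-b/t-cx/t\big).\]
The last bracket is nonnegative, so $v\ge0$. Finally, the expectation in (\ref{eq:bridge}) is log-convex in $x$, because $u$ is concave. Thus $W'\le1/t$, which is the last claim.
\end{proof}

Fix a time $t$ that is not a jump. In the rest of this section, $\av\cdot$ and $\Cov$ refer to the probability density on $[0,\infty)$ proportional to $C^2\rho$. Along $X$, the processes $C$ and $C'$ have drifts $-\gamma C^2$ and $-3\gamma CC'$. It\^o's formula then gives $f_t=E[C'^2-2\gamma C^3]$ and $f_{tt}=E[C''^2-12\gamma CC'^2+6\gamma^2C^4]$. Equivalently,
\begin{equation}f_t/f=\av{a^2-2c},\qquad f_{tt}/f=\av{(a'-a^2)^2-12ca^2+6c^2}.\label{eq:ftt}\end{equation}
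The density has logarithmic derivative $-N$, where $N=2a+p$. Put $\cD h=Nh-h'$. For $h$ with $h(0)=0$, integration by parts gives
\begin{equation}\av{\cD h}=0,\qquad\av{g'h}=\Cov(g,\cD h).\label{eq:ibp}\end{equation}
There is no term at infinity: the density has Gaussian tails, and all functions used below have polynomial growth.

\subsection{Off the support: $\omega<0$}\label{sec:neg}

Put $y=a'-a^2$, $z=a(p-a)$ and $e=\mu+c$. By Lemma \ref{lem:shape}, the functions $e,a,p,-c$ are nonnegative, and
\[a'p-ap'\ge a/t-a(1/t-c)=ca.\]
By (\ref{eq:ftt}), the bracket in (\ref{eq:goal}) equals $f\av{\mathcal I}$, where $\mathcal I=y^2-6ca^2-6ea^2+6e^2$. Direct computation gives
\begin{align*}
\cD(ea)&=ca^2-e(y-a^2-ap),\\
\cD(az)&=z^2-3yz+a(a'p-ap')\ \ge\ z^2-3yz+ca^2.
\end{align*}
Completing a square,
\[\mathcal I+\cD\big(4ea+\tfrac13az\big)\ge\big(y-2e-\tfrac12z\big)^2+2e^2+2eap-\tfrac53ca^2+\tfrac1{12}z^2\ge0.\]
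By (\ref{eq:ibp}), $\av{\mathcal I}\ge0$. So (\ref{eq:goal}) is nonnegative.

\subsection{On the support: $\omega>0$}\label{sec:pos}

We repeatedly use Chebyshev's inequality: two nondecreasing functions have nonnegative covariance. Define
\begin{gather*}
R=\tfrac12a-b,\qquad P=W+R,\qquad\varphi=a^2-2c,\qquad\Lambda(x)=\int_0^xaJ,\\
Z=P^2-W',\qquad T=\tfrac12a^2+aP-J,\qquad V=\tfrac12\Lambda-J.
\end{gather*}
Then $R'=J/2$, $N=\frac32a+P$ and $\varphi'=a(6c+2J)$. By Lemma \ref{lem:shape}, the functions $a,b,R,W,P,\Lambda$ are nonnegative and nondecreasing, and
\begin{equation}Z,\quad V,\quad\varphi-2\Lambda,\quad T-\tfrac12\Lambda\quad\mbox{are nondecreasing.}\label{eq:incr}\end{equation}
In particular, the following three numbers are nonnegative:
\[\Sigma_1=\Cov(\varphi,Z),\qquad\Sigma_2=\Cov(\varphi,\Lambda),\qquad\Sigma_3=\Cov(T,V).\]

Write $\bar\varphi=\av\varphi$ and $\bar J=\av J$. We have
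\begin{equation}\cD a=\varphi+T,\qquad\cD P=Z+\tfrac32aP-\tfrac12J.\label{eq:DaDP}\end{equation}
Thus $\av T=-\bar\varphi$ and $\av{Ja^2}=\av{\Lambda'a}=\Cov(\Lambda,\varphi+T)$. Since $J-aP=\frac12a^2-T$, this gives
\begin{equation}\av{J^2-JaP}=\bar J\bar\varphi+\tfrac12\Sigma_2+\Sigma_3.\label{eq:J2}\end{equation}
Let $\Psi=\frac12Z-\frac18a^2-\frac12c$, which differs from $\frac12Z-\frac14\Lambda$ by a constant. For $h=\frac12P-\frac34a$, (\ref{eq:DaDP}) gives $\cD h=\Psi-\varphi+\frac12J$. Hence $\av\Psi=\bar\varphi-\frac12\bar J$. Expanding with the rule $\cD(gh)=g\cD h-g'h$, we find
\[(a'-a^2)^2-12ca^2+6c^2+\cD(3ca+\varphi h)=\varphi\Psi+J^2-JaP.\]
Averaging, and using (\ref{eq:ftt}) and (\ref{eq:J2}),
\begin{equation}f_{tt}/f=\bar\varphi^2+\tfrac12\bar J\bar\varphi+\Sigma,\qquad\Sigma=\tfrac12\Sigma_1+\tfrac14\Sigma_2+\Sigma_3.\label{eq:cov}\end{equation}
This is a rearrangement of the identity \cite[(1.15)]{Lop}. When $\bar\varphi<0$, the sign of $\Sigma$ is not enough for us, and we need a quantitative lower bound on it.

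For $x>0$, let $\av\cdot_>$ and $\av\cdot_<$ be the conditional averages over $(x,\infty)$ and $(0,x)$. Put $\Delta g=\av g_>-\av g_<$.

\begin{lemma}\label{lem:spread}
Let $w$ be smooth, concave and nondecreasing on $[0,\infty)$, with $w(0)=0$ and $w\le N$. Then $\Delta(w^2-w')\ge\frac23\av{w^2}_>$ for every $x>0$.
\end{lemma}
\begin{proof}
Put $w_0=w(x)$ and $w_1=w'(x)$. Since $\av{w'}_>\le w_1$ and $\av{w^2}_>\ge w_0^2$, it suffices to show that $\av{w'-w^2}_<\ge w_1-w_0^2/3$.

Integration by parts on $(0,x)$ gives $\av{w'-w^2}_<\ge\av{w'-Nw}_<\ge0$. This settles the case $w_1\le w_0^2/3$. In the other case, note that $w'-w^2$ and the density are both nonincreasing, and that $w'\ge w_1>0$ on $(0,x)$. Therefore
\[\av{w'-w^2}_<\ge\frac1x\int_0^x\Big(w'-\frac{w^2w'}{w_1}\Big)=\frac{w_0}x\Big(1-\frac{w_0^2}{3w_1}\Big)\ge w_1-\frac{w_0^2}3.\qedhere\]
\end{proof}

The lemma applies to $w=W$ and to $w=3b\le\frac32a$. It gives
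\[\Delta(2bW)\le\av{\tfrac32b^2+\tfrac23W^2}_>\le\tfrac14\Delta(9b^2-3c)+\Delta(W^2-W').\]
Now $aP=aR+2RW+2bW$ and $Z=R^2+2RW+W^2-W'$. Since $b,R\le a/2$, we also have
\[\big(aR+\tfrac14(9b^2-3c)\big)'\le4ac+aJ\le\varphi'.\]
Together these show that $\Delta(aP)\le\Delta(\varphi+Z)$ for every $x$. The covariance of any $g$ with $1_{(x,\infty)}$ is a positive multiple of $\Delta g$. Integrating against $\Lambda'(x)dx$, we obtain
\[\Cov(\Lambda,aP)\le\Sigma_2+\Cov(\Lambda,Z).\]
By (\ref{eq:incr}), $\Cov(\Lambda,Z)\le\frac12\Sigma_1$ and $-\frac12\Cov(\Lambda,J)\le\frac12\Cov(\Lambda,V)\le\Sigma_3$. So (\ref{eq:ibp}) and (\ref{eq:DaDP}) yield
\[\av{JaP}=\Cov\big(\Lambda,Z+\tfrac32aP-\tfrac12J\big)\le\tfrac54\Sigma_1+\tfrac32\Sigma_2+\Sigma_3.\]
Inserting this in (\ref{eq:J2}) gives the bound we need:
\begin{equation}\bar J^2-\bar J\bar\varphi\le\tfrac54\Sigma_1+2\Sigma_2+2\Sigma_3\le8\Sigma.\label{eq:quant}\end{equation}

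If $\bar\varphi\le0$, then (\ref{eq:cov}) and (\ref{eq:quant}) give $f_{tt}/f\ge\bar\varphi^2+\frac12\bar J\bar\varphi+\frac18\bar J^2\ge0$. As $f_t=f\bar\varphi\le0$, all three terms in (\ref{eq:goal}) are nonnegative.

If $\bar\varphi>0$, then $\av{\cD a}=0$ gives $\bar J=\frac32\bar\varphi+\av{c+aP}\ge\frac32\bar\varphi$. By (\ref{eq:cov}), $f_{tt}/f\ge\frac32\bar\varphi^2$. The bracket in (\ref{eq:goal}) is then at least $\frac32f(\bar\varphi-2\mu)^2\ge0$.

\begin{theorem}[Convexity]\label{thm:convex}
Let $\omega\ne0$ and $\ell>0$, and let $\gamma\ge0$ be bounded and nondecreasing. Let $u$ and $X$ be given by (\ref{eq:pde}) and (\ref{eq:sde}). On every open interval where $\gamma$ is constant, $\lambda(t)^2E\,u_{xx}(t,X_t)^2$ is a convex function of $s(t)$.
\end{theorem}
\begin{proof}
Sections \ref{sec:neg} and \ref{sec:pos} prove this for step functions and smoothed data. Approximate $\gamma$ in $L^1$ by uniformly bounded nondecreasing step functions that agree with it on the interval, and let the smoothing vanish. Then $\lambda$, $s$ and $f$ converge pointwise, so the three-point inequality defining convexity passes to the limit.
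\end{proof}

\subsection{From a minimizer to a control}\label{sec:control}

Fix $M\ge1$ and minimize $\cP$ under the constraint $\gamma\le M$. Constants below do not depend on $M$. Comparison with the solution $\omega_1x+\omega_1^2\lambda(t)/2$ gives $u_1(0,0)\ge\omega_1^2\lambda(0)/2$. Comparison with the heat equation gives $u_j(0,0)\ge-|\omega_j|$ for every $j$. Hence
\[\cP\ge\tfrac12\pi_1\omega_1^2\lambda(0)-K+\frac\delta2\int_0^1\frac{dt}{\ell+M(1-t)}.\]
The right side diverges as $\ell\to0$ or $\ell\to\infty$, and the admissible $\gamma$ form a compact subset of $L^1$. So a minimizer $(\gamma,\ell)$ exists. Comparing its value with $\cP(0,1)$ gives $\lambda(0)\le K$.

Write $\gamma(t)=M\nu([0,t])$ for a probability measure $\nu$ on $[0,1]$, and let $q_*$ be the largest point of its support. Then $M(1-q_*)\le\lambda(0)\le K$. By (\ref{eq:var}), varying $\ell$ gives $D(1)=0$. Moving $\nu$ toward a point mass shows that every point of its support minimizes $I(q)=\int_q^1D$ over $[0,1]$. Since also $D(0)=0$, the function $D$ vanishes on the support.

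Consider the function
\[\mathcal R=\frac{dD}{ds}=\lambda^2\sum_j\pi_jf_j-\delta,\]
which is continuous on $[0,1)$. At a support point $q<1$ we have $\mathcal R(q)\le0$, since otherwise $I$ would decrease immediately to the right of $q$. If $1$ is in the support, then $\mathcal R\le0$ along a sequence tending to $1$, since otherwise $I<I(1)$ just to its left.

Let $(t_0,t_1)$ be a component of the complement of the support in $(0,q_*)$. We claim that $\mathcal R\le0$ on it. If $t_0$ is in the support, this follows from the endpoint conditions, because $\mathcal R$ is convex in $s$ by Theorem \ref{thm:convex}. Otherwise $t_0=0$ and $\gamma=0$ on the component. There $\lambda$ is constant and each $u_{j,xx}(t,X_t^j)$ is a martingale, so $\mathcal R$ is nondecreasing and the claim follows again.

Since $D(t_0)=D(t_1)=0$, the claim forces $D=0$ on the component. So $D=0$ on all of $[0,q_*]$, and therefore
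\begin{equation}\lambda(t)^2\sum_j\pi_jf_j(t)=\delta\qquad\mbox{for all }t<q_*.\label{eq:marginal}\end{equation}
This is the identity that is usually obtained by assuming no overlap gap.

\begin{theorem}[No gap]\label{thm:nogap}
$\cV\ge\inf_{\gamma,\ell}\cP(\gamma,\ell)$.
\end{theorem}
\begin{proof}
For the minimizer above, put $\sigma_j(t)=\lambda(t)u_{j,xx}(t,X_t^j)$ for $t<q_*$, and $\sigma_j(t)=\sqrt\delta$ afterwards. By (\ref{eq:marginal}), this is a control.

We first show that the interval $[q_*,1]$ is negligible. Integration by parts gives $\int_{q_*}^1\lambda\,dD=MI(q_*)\le0$. Also $\delta s(1)=\Gamma(1)\le\max_j\omega_j^2$. By the Cauchy--Schwarz inequality,
\begin{equation}0\le\int_{q_*}^1\lambda\,d\Gamma\le\delta\int_{q_*}^1\frac{dt}\lambda\le\delta\sqrt{(1-q_*)s(1)}\le KM^{-1/2}.\label{eq:end}\end{equation}
By (\ref{eq:sde}) and $d\lambda=-\gamma\,dt$,
\[Y_j:=X_1^j+\ell u_{j,x}(1,X_1^j)=\int_0^1\big(1+\lambda u_{j,xx}(t,X^j_t)\big)dB_t.\]
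Consequently,
\[\sum_j\pi_jE\Big(Y_j-\int_0^1(1+\sigma_j)dB\Big)^2\le2\int_{q_*}^1\lambda^2d\Gamma+2\delta(1-q_*)\le KM^{-1/2}.\]

The point $Y_j$ attains the maximum in (\ref{eq:pde}) at $x=X_1^j$, so $\omega_j|Y_j|=u_j(1,X_1^j)+\frac\ell2u_{j,x}(1,X_1^j)^2$. It\^o's formula now gives
\[\sum_j\pi_j\big(\omega_jE|Y_j|-u_j(0,0)\big)=\frac12\int_0^1\gamma\Gamma\,dt+\frac\ell2\Gamma(1)=\frac12\int_0^1\lambda\,d\Gamma.\]
By (\ref{eq:marginal}) and (\ref{eq:end}), the right side is $\frac\delta2\int_0^11/\lambda+O(M^{-1/2})$. The control $\sigma$ therefore has value at least $\cP(\gamma,\ell)-KM^{-1/4}$. Let $M\to\infty$.
\end{proof}

\section{Reaching $\beta_{sec}$}\label{sec:alg}

\subsection{Algorithmic methodology}

Call a control \emph{$L$-step} if, on each interval $[(l-1)/L,l/L)$, the process $\sigma_j$ is a polynomial $\sigma_{j,l}$ in the normalized increments $\sqrt L(B_{i/L}-B_{(i-1)/L})$, $i<l$. Processes of this form are dense in $L^2$ among progressively measurable ones. Restoring the constraint by rescaling each step, or by replacing a zero step with $\sqrt\delta$, at most doubles the approximation error. Thus $L$-step controls approach the value $\cV$. Refining the grid makes $L$ as large as we wish.

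Algorithm \ref{alg} realizes such a control. It is a variant of the incremental message passing of \cite{Mon,MZ}, with explicit orthogonalization so that it can be analyzed directly.

\begin{algorithm}[h]
\caption{Incremental search in the null space}\label{alg}
\textbf{Input:} $A$, the blocks $S_j$, and an $L$-step control
\begin{algorithmic}[1]
\STATE Form $G$ as in Section \ref{sec:prob}. Let $\e_1$ be a fixed unit vector in $\mathbb R^d$.
\FOR{$l=1,\dots,L$}
\STATE Let $\Pi$ project onto the span of $\f_1,\dots,\f_{l-1}$. Draw a fresh $\g\sim N(0,I_n)$.
\STATE $\xi_l=(I-\Pi)G\e_l+\Pi\g$
\STATE $(\vv_l)_i=\sigma_{j,l}\big((\xi_1)_i,\dots,(\xi_{l-1})_i\big)\,(\xi_l)_i$ for $i\in S_j$
\STATE Let $\f_l$ be $(I-\Pi)\vv_l$, normalized.
\STATE Let $\e_{l+1}$ be the component of $G^T\f_l$ orthogonal to $\e_1,\dots,\e_l$, normalized.
\ENDFOR
\end{algorithmic}
\textbf{Output:} $\z=L^{-1/2}(\e_1+\dots+\e_L)$ and $\w=G\z\in\ker A$
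\end{algorithm}

Given the products with $G$ and $G^T$ computed so far, the restriction of $G$ to the orthogonal complements of the queried vectors is still standard Gaussian. Two things follow. The vectors $\xi_l$ are exactly i.i.d.\ $N(0,I_n)$. Also, $\f_l^TG\e_{l+1}$ is the length of a standard Gaussian vector in dimension $d-l$, so it is $\sqrt{\delta n}(1+o(1))$. Here and below, $o(\cdot)$ is meant in probability.

By the law of large numbers, $\vv_l\cdot\vv_{l'}/n\to\delta1_{l=l'}$. Hence $\sqrt{\delta n}\,\f_l=\vv_l+o(\sqrt n)$ in Euclidean norm. For $i<l$, the vector $G^T\f_i$ lies in the span of $\e_1,\dots,\e_l$, so $\f_i^TG\e_{l+1}=0$. With $\vv_0=0$, we conclude that $G\e_l=\xi_l+\vv_{l-1}+o(\sqrt n)$, and so
\begin{equation}G\z=L^{-1/2}\sum_{l=1}^L(\xi_l+\vv_l)-L^{-1/2}\vv_L+o(\sqrt n).\label{eq:SE}\end{equation}
The first term has independent coordinates, distributed on $S_j$ as $\int_0^1(1+\sigma_j)dB$. The function $\cH$ is $K\sqrt n$-Lipschitz. So $\cH(G\z)/n$ is within $KL^{-1/2}+o(1)$ of the value of the control.

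\subsection{Results}

\begin{theorem}[Signed $\ell_1$ objectives]\label{thm:opt}
Let $A$ have i.i.d.\ standard normal entries, with $m/n\to\alpha\in(0,1)$. Fix finitely many deterministic blocks with limiting proportions $\pi_j>0$ and weights $\omega_j\ne0$, at least one of them positive. Let $\epsilon>0$.
\begin{enumerate}
\item $\cV=\inf\cP$, and $|\OPT_n-\cV|\le\epsilon$ with overwhelming probability.
\item For an $L$-step control depending only on $\alpha,\pi,\omega,\epsilon$, Algorithm \ref{alg} uses $O(n^3)$ operations and returns a unit vector $\z$ with $\cH(G\z)/n\ge\OPT_n-\epsilon$, with probability tending to one.
\item For any fixed $q\in[0,1]$, two such vectors with $|\z\cdot\z'-q|\le\epsilon$ can be found with the same guarantees.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem \ref{thm:nogap}, the analysis of the algorithm, concentration and Theorem \ref{thm:upper} give
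\[\inf\cP\le\cV\le\liminf E\,\OPT_n\le\limsup E\,\OPT_n\le\inf\cP.\]
This proves parts 1 and 2.

For part 3, take $L\ge1/\epsilon$, put $L_0=\lfloor qL\rfloor$, and run $L-L_0$ additional steps. Step $L+i$ uses the polynomials $\sigma_{j,L_0+i}$, evaluated at $\xi_1,\dots,\xi_{L_0},\xi_{L+1},\dots,\xi_{L+i-1}$. Let $\z'$ be $L^{-1/2}$ times the sum of the $\e_l$ with $l\le L_0$ or $L<l\le2L-L_0$. Then $\z\cdot\z'=L_0/L$. Moreover, (\ref{eq:SE}) holds for $\z'$ with this index set and at most four boundary terms in place of one.
\end{proof}

\begin{theorem}[Sectional threshold -- exact and attained in polynomial time]\label{thm:main}
Let $A$ be an $m\times n$ matrix with i.i.d.\ standard normal entries, and let $S$ be a fixed set of $k$ indices. Let $m/n\to\alpha$ and $k/n\to\beta$, with $\alpha,\beta\in(0,1)$. Let $\cV(\alpha,\beta)$ be (\ref{eq:V}) for $\pi=(\beta,1-\beta)$ and $\omega=(1,-1)$. Then $\cV(\alpha,\cdot)$ has a unique zero $\beta_{sec}(\alpha)$, and:
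\begin{enumerate}
\item If $\beta<\beta_{sec}(\alpha)$, then with overwhelming probability (\ref{eq:l1}) recovers every vector supported on $S$.
\item If $\beta>\beta_{sec}(\alpha)$, then with overwhelming probability it does not. Moreover, a randomized algorithm depending only on $\alpha,\beta$ and using $O(n^3)$ operations finds, with probability tending to one, vectors $\x$ supported on $S$ and $\hat\x$ with $A\hat\x=A\x$ and $\|\hat\x\|_1<\|\x\|_1$.
\item If $\beta<\alpha$, then the null-space constant $\max_{0\ne\w\in\ker A}\|\w_S\|_1/\|\w_{S^c}\|_1$ converges in probability. For every fixed $\epsilon>0$, a vector attaining it to within $\epsilon$ can be found in $O(n^3)$ operations, with probability tending to one.
\item As $\alpha\to1$,
\[\beta_{sec}(\alpha)=\frac12-\frac{\sqrt{1-\alpha}}2\int_0^1\frac{dt}{(1-t^2)^{1/4}}+O\big((1-\alpha)^{2/3}\big).\]
\end{enumerate}
\end{theorem}
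\begin{proof}
We use Kashin's theorem in its Gaussian form \cite{Kas,LPRTV}. If the ratio of rows to columns of a standard Gaussian matrix $G'$ with $n'$ rows tends to a limit above one, then $\min_{\|\z\|_2=1}\|G'\z\|_1\ge c_0n'$ with overwhelming probability, for some $c_0>0$.

Let $\beta<\beta'$, and let $\w=G\z$ be optimal for $S$. Enlarge $S$ to proportion $\beta'$ by adding a uniformly random subset of $S^c$. On average, $\cH(\w)$ increases by $\frac{\beta'-\beta}{1-\beta}+o(1)$ times $2\|\w_{S^c}\|_1=\|\w\|_1-\cH(\w)$. In the other direction, $\|G\|\le2\sqrt n$ with overwhelming probability. Hence
\[\frac{\beta'-\beta}{1-\beta}\big(c_0-\cV(\alpha,\beta)\big)_+\le\cV(\alpha,\beta')-\cV(\alpha,\beta)\le4\sqrt{\beta'-\beta}.\]
Similarly $\cV\le4\sqrt\beta-c_0$, and a fixed $\z$ gives $\cV\ge\sqrt{2/\pi}\,(2\beta-1)$. So $\cV(\alpha,\cdot)$ is continuous and has exactly one zero, where it passes from negative to positive. Parts 1 and 2 follow from Theorem \ref{thm:opt}, the null-space criterion and (\ref{eq:witness}).

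For part 3, use the weights $(1,-\varrho)$ with $\varrho>0$. The value $\cV$ is Lipschitz in $\varrho$ and positive for small $\varrho$. Since $1-\beta>\delta$, Kashin's theorem applies to the rows in $S^c$, so $\cV$ decreases in $\varrho$ at a rate bounded away from zero. Its unique zero $\varrho_*$ is the limit of the null-space constant. Running the algorithm with $\varrho=\varrho_*-\epsilon/2$, for small $\epsilon$, gives the required vector.

For part 4, put $Y_j=\int\sigma_jdB$, so that $\sum\pi_jEY_j^2=\delta$. For every $\eta>0$,
\[0\le|B_1+Y_j|-|B_1|-{\rm sign}(B_1)Y_j\le2|Y_j|1_{|B_1|\le\eta}+2Y_j^2/\eta.\]
With $\eta=\delta^{1/3}$, the $\pi$-weighted mean of the right side is $O(\delta^{2/3})$, uniformly in $\beta$ and $\sigma$.

Next, ${\rm sign}(B_1)=\int\psi_tdB_t$, where $\psi_t$ is twice the $N(0,1-t)$ density evaluated at $B_t$. One has $E\psi_t^2=\frac2\pi(1-t^2)^{-1/2}$. By the Cauchy--Schwarz inequality, $\sum\pi_j\omega_jE[\sigma_j(t)\psi_t]\le(\delta E\psi_t^2)^{1/2}$, with equality for $\sigma_j=\omega_j\psi_t(\delta/E\psi_t^2)^{1/2}$. Therefore
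\[\cV(\alpha,\beta)=\sqrt{\tfrac2\pi}\Big(2\beta-1+\sqrt\delta\int_0^1(1-t^2)^{-1/4}dt\Big)+O(\delta^{2/3}).\]
Setting this equal to zero proves part 4.
\end{proof}

\noindent\textbf{Remark:} Any control with positive value proves that $\beta>\beta_{sec}(\alpha)$. Any pair $(\gamma,\ell)$ with $\cP<0$ proves that $\beta<\beta_{sec}(\alpha)$. Since $\cV=\inf\cP$, both families of bounds approach the threshold. The first thus completes the upper-bounding program of \cite{Sto13}, and each of its bounds comes with an algorithm.

\section{Discussion}\label{sec:disc}

The sectional threshold is defined through a worst case over $2^k$ sign patterns. We have shown that for Gaussian matrices in the linear regime this worst case is within reach of an efficient adversary. On a fixed support, restricting attention to inputs that can be computed from $A$ in polynomial time does not move the threshold. Since Theorem \ref{thm:opt} allows any finite set of weights, it also covers the null-space objectives of weighted $\ell_1$-optimization.

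The results have several limits. They say nothing at $\beta=\beta_{sec}$, and we give no bound on the number of steps $L$, or on the degrees of the polynomials, as $\beta$ approaches it. The algorithm exhibits failure, but it does not certify success of a given matrix below the threshold. We also do not decide whether bit flipping itself reaches $\beta_{sec}$. Finally, for the strong threshold the adversary chooses the support as well. The resulting potential is neither convex nor concave, so Lemma \ref{lem:shape} does not apply to it.

\end{document}
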